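# Secret and Private Keys in a Four-Terminal Network: A Larger Inner Bound and New Capacity Regions

Claude

*Autonomous unpublished manuscript*

**Abstract: Four terminals observe a finite memoryless source. With one public message, Terminal 3 establishes a secret key with Terminals 1 and 2 and a private key with each of them, all hidden from Terminal 4. We give a single-letter inner bound that contains the bound of Babaheidarian, Salimi and Aref. For every source, it contains the capacity region scaled by one quarter. The earlier bound has no such guarantee for any positive factor. The new bound is the capacity region whenever the observations are degraded in an order that may depend on a commonly known state. For arbitrary sources, we characterize the capacity region exactly through auxiliary variables that obey a stationarity condition. This last characterization has no bound on the auxiliary alphabets.**

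## I. INTRODUCTION

A wireless transmission reaches every receiver in range. A network therefore needs keys that protect its members from outsiders, and further keys that protect them from one another. Correlated observations and a public channel can supply both kinds.

Confidential transmission over noisy channels goes back to Wyner [1] and to Csiszár and Körner [2]. Maurer [3] and Ahlswede and Csiszár [4] studied key agreement by public discussion, and [4] determined the one-way capacity for one receiver and one eavesdropper. Ye and Narayan [5] considered a secret key together with a private key when the eavesdropper has no observation. Zhang et al. [6] completed that capacity region. Salimi et al. [7] treated two private keys. Babaheidarian, Salimi and Aref [8] introduced the present model, with three keys and an eavesdropper who observes the source. They proved an inner bound and left its tightness open. We know of no larger single-letter bound for this model. For a single key and a compound source, a single-letter lower bound and a multiletter formula appear in [9].

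In this paper we enlarge the bound of [8] and show that it is not tight: it can assign rate zero to a key whose capacity is positive. Our bound is within a factor of four of capacity for every source. It gives the entire capacity region when the degradation order varies with a known state, with all six orders allowed. We also characterize the capacity region of a general source.

Several ideas come from channel models. Taking positive parts separately on subchannels is due to Khisti et al. [10] for several receivers, and to Liu et al. [11] for several eavesdroppers. Chia and El Gamal [12] showed that the direct extension of [2] to two receivers is suboptimal. These results concern one confidential message, whereas our receivers are also eavesdroppers on each other. Our treatment of correlated private layers parallels Marton coding for wiretap broadcast channels [13]. The converse of Theorem 3 adapts El Gamal's argument for unmatched degraded channels [14], a setting that Ekrem and Ulukus [15] studied with an eavesdropper weaker than both receivers. Theorem 4 uses the stationarity condition and the random time index of Salek and Smith [16], who characterized the broadcast capacity region without secrecy. We add a Markov condition that controls the equivocations.

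Section II describes the model, Section III states the results, Section IV proves them, and Section V concludes. Throughout, $\{i,k\}=\{1,2\}$, $l\in\{1,2,4\}$ and $x^+=\max\{x,0\}$. For $\mathcal D\subseteq\{1,2\}$ we write $R_{\mathcal D}=\sum_{i\in\mathcal D}R_i$. A set subscript on a random variable denotes a tuple. All random variables are finite, and logarithms are binary.

## II. PROBLEM SETUP

The model is that of [8]. The four terminals observe their respective components of $N$ i.i.d. copies of $(X_1,X_2,X_3,X_4)$. Terminal 3 computes keys $K_s\in\mathcal K_s$, $s=0,1,2$, as functions of $X_3^N$. It publishes a message $F$ of unrestricted length, which may be a random function of $X_3^N$. Terminal $i$ estimates $(K_0,K_i)$ from $(X_i^N,F)$.

***Definition 1***: A nonnegative triple $(R_0,R_1,R_2)$ is achievable if, for every $\varepsilon>0$ and all large $N$, some scheme satisfies

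$$\Pr\{\text{Terminal } i \text{ fails to recover }(K_0,K_i)\}<\varepsilon,\tag{1}$$

$$I(K_i;X_k^N,F)<N\varepsilon,\qquad I(K_0,K_1,K_2;X_4^N,F)<N\varepsilon,\tag{2}$$

$$H(K_s)>N(R_s-\varepsilon),\qquad H(K_s)>\log|\mathcal K_s|-N\varepsilon\tag{3}$$

for $i=1,2$ and $s=0,1,2$.

Condition (1) is reliability, (2) is secrecy, and (3) asks for nearly uniform keys of the stated rates.

***Definition 2***: The capacity region $\mathcal C$ is the set of achievable triples.

## III. STATEMENT OF RESULTS

Let $(J,Q,U_0,U_1,U_2)$ be drawn from $X_3$ through an arbitrary conditional law. A subscript $j$ on $I$ or $H$ means further conditioning on the variable $Q$ and on the event $J=j$. Define

$$\begin{aligned}
a_i(j)&=I_j(U_0;X_i)-I_j(U_0;X_4),\\
b_i(j)&=I_j(U_i;X_i|U_0)-I_j(U_i;X_4,U_k|U_0),\\
c_i(j)&=I_j(U_i;X_i|U_0)-I_j(U_i;X_k,U_k|U_0),\\
d(j)&=I_j(U_1;U_2|U_0,X_4)-(-b_1(j))^+-(-b_2(j))^+ .
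\end{aligned}\tag{4}$$

Theorem 1 of [8] takes $J$ constant and uses the boxes

$$0\le R_0\le(\min\{a_1,a_2\})^+,\qquad 0\le R_i\le(\min\{b_i,c_i\})^+.\tag{5}$$

Let $\mathcal R_{\rm BSA}$ be the closed convex hull of these boxes over all conditional laws. It contains the region of [8], where the law must factor in a particular way. Below, $\mathbb E$ averages over $J$.

***Theorem 1 (inner bound)***: Suppose that, for each $j$, either $d(j)\ge0$ or $U_0$ is constant on $\{J=j\}$. Choose numbers $0\le\tau_i(j)\le b_i(j)^+$, and put $\mu=\min_i\mathbb E[a_i+\tau_i]$. Then every nonnegative triple satisfying

$$\begin{aligned}
R_0&\le\mu,\\
R_i&\le\mathbb E[(c_i-\tau_i)^+],&&i=1,2,\\
R_0+R_{\mathcal D}&\le\mu+\mathbb E[d^+]+\sum_{i\in\mathcal D}\mathbb E[b_i^+-\tau_i],&&\emptyset\ne\mathcal D\subseteq\{1,2\},
\end{aligned}\tag{6}$$

is achievable. The closed convex hull $\mathcal R$ of all such triples satisfies $\mathcal R_{\rm BSA}\subseteq\mathcal R\subseteq\mathcal C$.

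***Remark 1***: The scheme bins the private layers separately for each value of $J$, so an eavesdropper's advantage on one sub-block does not cancel its disadvantage on another. It moves $\tau_i$ bits per letter from private layer $i$ into the common layer. Each private key is then extracted from everything its receiver has decoded. Different sub-blocks can thus protect the same key against different terminals.

To compare $\mathcal R$ with $\mathcal C$, we use the one-way capacities

$$C_{il}=\max_{p(q,u|x_3)}\,[I(U;X_i|Q)-I(U;X_l|Q)]$$

of [4]. Alphabets bounded in terms of $|\mathcal X_3|$ attain these maxima. The converse argument of [4] gives the following outer bound.

***Proposition 1***: Every achievable triple satisfies $R_0+R_i\le C_{i4}$ and $R_i\le C_{ik}$ for $i=1,2$.

***Theorem 2 (approximation)***: For every source, $\mathcal R$ contains all nonnegative triples with

$$\frac{R_0+R_1}{C_{14}}+\frac{R_0+R_2}{C_{24}}+\frac{R_1}{C_{12}}+\frac{R_2}{C_{21}}\le1,\tag{7}$$

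where $0/0=0$ and $x/0=\infty$ for $x>0$. Consequently,

$$\tfrac14\,\mathcal C\subseteq\mathcal R\subseteq\mathcal C .$$

On each coordinate axis, $\frac14$ can be replaced by $\frac12$.

Proposition 1 and (7) together determine which keys can be generated at all.

***Corollary 1***: A positive $R_0$ is achievable if and only if $C_{14},C_{24}>0$. A positive $R_i$ is achievable if and only if $C_{i4},C_{ik}>0$.

***Remark 2***: Under the chain $X_1-X_3-X_4-X_2$ we have $C_{24}=0$. Proposition 1, and (5) with $U_0,U_2$ constant, then give the capacity region $R_0=R_2=0$, $R_1\le C_{14}$. Corollary 2 of [8] has $I(X_3;X_1|X_4)$ in place of $C_{14}$, which can be too large. If $X_1$ and $X_4$ are obtained from a fair bit $X_3$ through independent binary symmetric channels of crossover probability $1/4$, then $C_{14}=0<I(X_3;X_1|X_4)$.

We next give a class on which Theorem 1 is tight. Call the source *conditionally degraded* if there is a state $\Theta$ with two properties:

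- Each of the four terminals can compute $\Theta$ from its own observation.
- Given $\Theta=\theta$, the channels from $X_3$ to $X_1,X_2,X_4$ are stochastically degraded in some order, which may depend on $\theta$.

Both $\mathcal R$ and $\mathcal C$ depend only on the marginals $p(x_3,x_l)$; for $\mathcal C$, see Lemma 2. We therefore use the joint law under which, in each state, the observations form a Markov chain starting at $X_3$. Terminal $i$ *leads* in a state if it precedes Terminal $k$ in that chain. Put $Y_i=X_i$ when Terminal $i$ leads, and $Y_i=\Theta$ otherwise.

***Theorem 3 (conditionally degraded sources)***: For a conditionally degraded source, $\mathcal C=\mathcal R$. This region consists of the nonnegative triples that satisfy

$$\begin{aligned}
R_i&\le I(X_3;X_i|X_k)-I(U;X_i|X_k,X_4),\\
R_0+R_{\mathcal D}&\le\min\{I(U;X_1|X_4),I(U;X_2|X_4)\}+\sum_{i\in\mathcal D}I(X_3;Y_i|U,X_4)
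\end{aligned}\tag{8}$$

for $i=1,2$ and all four sets $\mathcal D\subseteq\{1,2\}$, for some $p(u|x_3)$ with $|\mathcal U|\le|\mathcal X_3|+5$.

A constant state gives the Markov chains beginning at $X_3$ that were treated in [8].

***Corollary 2***: Suppose the source has $m$ independent components, each degraded in its own order. Form a second source that selects one component uniformly and reveals the selected index to all terminals. The capacity region of the first source is $m$ times the region (8) of the second.

For two examples, let $X_3=(\Theta,B)$ consist of two independent fair bits. Terminal $l$ sees $\Theta$. It also sees $B$ with probability $p_l(\Theta)$, and an erasure otherwise.

***Corollary 3***: The following statements hold.

| $(p_1,p_2,p_4)$ at $\Theta=0$ | $(p_1,p_2,p_4)$ at $\Theta=1$ | Capacity region | Throughout $\mathcal R_{\rm BSA}$ |
|---|---|---|---|
| $(\frac12,1,0)$ | $(\frac12,0,1)$ | $R_0+R_1+R_2\le\frac14$ | $R_1=0$ |
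| $(1,0,\frac12)$ | $(0,1,\frac12)$ | $R_0+R_1\le\frac14,\ R_0+R_2\le\frac14$ | $R_0=0$ |

For either source, there is no $\kappa>0$ with $\kappa\,\mathcal C\subseteq\mathcal R_{\rm BSA}$.

Finally we return to arbitrary sources. Introduce a memory $S$ for Terminal 3 and a memory $A_l$ for each other terminal, with primes marking updated values. Call a joint law *stationary* if it has the following properties.

- **(S1)** $(S,A_1,A_2,A_4)$ is independent of the source letter. The tuple $(Q,U_0,U_1,U_2,S')$ is drawn from $(S,X_3)$ alone. Each $A_l'$ is a function of $(A_l,X_l,Q)$.
- **(S2)** $(S',A_1',A_2',A_4')$ has the same law as $(S,A_1,A_2,A_4)$.
- **(S3)** $I(S';U_0,U_1,U_2,Q,X_l,A_l\,|\,A_l')=0$ for $l=1,2,4$.

***Theorem 4 (general sources)***: For every source, $\mathcal C$ is the closure of the union of the boxes (5) over all stationary laws. Here (4) is evaluated with $J$ constant and with each $X_l$ replaced by $(X_l,A_l)$.

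***Remark 3***: Constant memories give back the boxes of [8], and Corollary 3 shows that they do not suffice. Theorem 4 is single-letter in the sense of [16]: it uses one source letter and a fixed number of auxiliaries. Its converse stores a block of letters in the memories, so it gives neither a cardinality bound nor an algorithm. The regions (7) and (8), in contrast, are finite-dimensional optimizations.

## IV. PROOFS

### *A. Two lemmas*

We use the covering, conditional typicality and support lemmas and the Slepian–Wolf theorem in their standard forms [17]. A *label of rate $\rho$* of a length-$m$ sequence is a string of $\lceil m\rho\rceil$ bits assigned by a uniformly random map. Different labels use independent maps, and $\Gamma$ denotes all the maps.

***Lemma 1***: Let $(V_0,\dots,V_r)^m$ be i.i.d., and let $G_s$ be a label of rate $\rho_s$ of $V_s^m$ for $1\le s\le r$.

(i) If $\sum_{s\in\mathcal A}\rho_s\le H(V_{\mathcal A}|V_0)$ for every $\mathcal A\subseteq\{1,\dots,r\}$, then
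$$H(G_1,\dots,G_r|V_0^m,\Gamma)=m\textstyle\sum_s\rho_s+o(m).$$

(ii) For any $\rho_1$, we have $H(V_1^m|V_0^m,G_1,\Gamma)=m(H(V_1|V_0)-\rho_1)^++o(m)$.

*Proof:* Suppose the inequalities in (i) are strict for nonempty $\mathcal A$. Theorem 1 of [18] then states that the labels are asymptotically uniform and independent of $V_0^m$, in expected variational distance. They have $O(m)$ bits, so continuity of entropy gives (i). In general, discard labels of rate zero, shorten the others by $\eta m$ bits, and let $\eta\to0$.

For (ii), apply (i) to a prefix of $G_1$ of rate $\min\{\rho_1,H(V_1|V_0)\}$. Up to $o(1)$, this minimum also bounds $H(G_1|V_0^m,\Gamma)/m$ from above. ∎

***Lemma 2***: A nonnegative triple is achievable if and only if the following holds. For every $\delta>0$ there are $n$ and variables $(F,L_0,L_1,L_2)$, drawn from $X_3^n$ through some conditional law, such that for all $i$ and $\mathcal D$,

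$$H(L_0,L_i|X_i^n,F)\le n\delta,\tag{9}$$

$$H(L_i|X_k^n,F)\ge n(R_i-\delta),\tag{10}$$

$$H(L_0,L_{\mathcal D}|X_4^n,F)\ge n(R_0+R_{\mathcal D}-\delta).\tag{11}$$

*Proof of necessity:* Take $L_s=K_s$. By (3), $\log|\mathcal K_s|=O(N)$, so Fano's inequality gives (9). Conditions (2) and (3) give (10). Combining these two bounds,

$$H(K_i|K_0,K_k)\ge H(K_i|K_0,K_k,X_k^N,F)\ge N(R_i-O(\varepsilon)).\tag{12}$$

Hence $H(K_0,K_{\mathcal D})\ge N(R_0+R_{\mathcal D}-O(\varepsilon))$, and (2) gives (11).

*Proof of sufficiency:* We first remove the randomization. Regard the block of all four observations as one letter $\mathbf X$, and take $m$ such letters. The covering lemma gives a deterministic map $\mathbf X_3^m\mapsto F^m$ with $2^{mI(F;\mathbf X)+o(m)}$ values whose output is jointly typical with its input with probability tending to one. On that event, choose $L_0^m,L_1^m,L_2^m$ deterministically so that they are jointly typical with both.

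By conditional typicality, these sequences are jointly typical with $\mathbf X^m$ with probability tending to one. Every conditional entropy among them is therefore at most $m$ times its one-letter value, plus $o(m)$. This preserves (9). Any subtuple $L^m$ of the three sequences is a function of $\mathbf X^m$, so

$$\begin{aligned}
H(L^m|\mathbf X_l^m,F^m)&=H(\mathbf X^m)-H(F^m)-H(\mathbf X_l^m|F^m)-H(\mathbf X^m|L^m,\mathbf X_l^m,F^m)\\
&\ge mI(L;\mathbf X|\mathbf X_l,F)-o(m)\\
&\ge m[H(L|\mathbf X_l,F)-2n\delta]-o(m).
\end{aligned}$$

The last step uses (9). After replacing $\delta$ by $4\delta$ and $n$ by $nm$, we may thus assume that $F,L_0,L_1,L_2$ are functions of $X_3^n$.

Now repeat this block independently many times. Let $K_0$ be a label of the $L_0$ sequence, and let $K_i$ be a label of the $(L_0,L_i)$ sequence. Give $K_s$ the rate $n(R_s-\delta)^+$ per repetition.

By (11), Lemma 1(i) applies to the three keys given $(X_4^n,F)$. By (10), it applies to $K_i$ given $(X_k^n,F)$. In each case, the conditional entropy falls short of the key length by $o(N)$ on average. Fix maps for which the sum of these three nonnegative deficits is $o(N)$.

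Finally, publish two Slepian–Wolf messages of $2\delta$ bits per source letter each. By (9), they let each Terminal $i$ recover its $(L_0,L_i)$ sequence. They add at most $4\delta$ per letter to any leakage. Since $\delta$ is arbitrary, (1)–(3) follow. ∎

Lemma 2 shows that $\mathcal C$ is closed and depends only on the marginals $p(x_3,x_l)$. Concatenating blocks shows that it is convex.

### *B. Proof of Theorem 1 (achievability)*

We verify (9)–(11). Terminal 3 draws $(J,Q,U_0,U_1,U_2)^n$ letter by letter from $X_3^n$. The positions with $J=j$ form sub-block $j$. Given $J^n$, the sub-blocks are independent and each is i.i.d.

We may assume that sub-block $j$ has length $np(j)+o(n)$. The exceptional event has vanishing probability, and the variables $L_s$ below have $O(n)$ bits, so it changes their entropies by $o(n)$.

*Encoding.* Fix $\eta>0$ and put $r_i(j)=H_j(U_i|U_0,X_i)$. On each sub-block, give the $U_i$ sequence three labels $F_i,F_i',T_i$, of rates $r_i(j),\eta,\tau_i(j)$ respectively.

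Let $L_i=U_i^n$. Let $L_0$ consist of $U_0^n$ and all the labels $T_1,T_2$. Give $L_0$ a label $F_0$ of $\lceil n(r_0+\eta)\rceil$ bits, where

$$r_0=\max_i\{H(U_0|X_i,Q,J)+\mathbb E[\tau_k]\}.$$

The public message $F$ consists of $J^n,Q^n,\Gamma,F_0$ and all the labels $F_i,F_i'$.

*Decoding.* Given $U_0^n$, Terminal $i$ can recover $U_i^n$ by Slepian–Wolf decoding on each sub-block. It runs this decoder for every $u_0^n$ that is typical with $(X_i^n,Q^n,J^n)$, and computes the resulting labels $T_i$. It then appends every possible value of the labels $T_k$.

This produces a list of at most $2^{n(r_0+\eta/2)}$ candidates that contains $L_0$ with probability tending to one. The list does not depend on the map defining $F_0$. By the union bound, $F_0$ singles out $L_0$ with probability tending to one. Terminal $i$ then recovers $U_i^n$, and Fano's inequality gives (9).

*Secrecy from Terminal $k$.* Give this terminal $U_0^n$, $U_k^n$ and all the labels $T_i$. Together with $J^n$ and $\Gamma$, these determine $F_0,F_k,F_k'$. On a sub-block of length $m$, the labels $F_i,F_i',T_i$ have $m(r_i+\eta+\tau_i)+O(1)$ bits. Since $H_j(U_i|U_0,U_k,X_k)=r_i+c_i$, the remaining entropy of the $U_i$ sequence is at least $m(c_i-\tau_i)^+-m\eta-O(1)$. Summing over the sub-blocks gives (10).

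*Secrecy from Terminal 4.* Fix a sub-block $j$ of length $m$, and write its sequences in bold. Put $E=(\mathbf X_4,\mathbf Q,\Gamma,F_1,F_2)$. The signs $\approx$ and $\gtrsim$ ignore terms $o(n)$.

Since $H_j(U_i|U_0,U_k,X_4)=r_i+b_i$, Lemma 1(ii) gives

$$H(\mathbf U_i|E,\mathbf U_0,\mathbf U_k)\approx mb_i^+,\qquad H(\mathbf U_i|E,\mathbf U_0,\mathbf U_k,T_i)\approx m(b_i^+-\tau_i).\tag{13}$$

The difference of these two entropies is $H(T_i|E,\mathbf U_0,\mathbf U_k)$. Hence

$$H(T_1,T_2|E,\mathbf U_0)\ge\sum_iH(T_i|E,\mathbf U_0,\mathbf U_k)\approx m(\tau_1+\tau_2).\tag{14}$$

There are two lower bounds on $H(\mathbf U_1,\mathbf U_2|E,\mathbf U_0)$. The first part of (13) gives $m(b_1^++b_2^+)$. Subtracting the lengths of $F_1,F_2$ gives

$$m[H_j(U_1,U_2|U_0,X_4)-r_1-r_2]=m(b_1^++b_2^++d).$$

Taking the larger of the two,

$$H(\mathbf U_1,\mathbf U_2|E,\mathbf U_0)\gtrsim m(b_1^++b_2^++d^+).\tag{15}$$

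Subtracting the second part of (13), with $i$ and $k$ exchanged, yields

$$H(\mathbf U_i,T_k|E,\mathbf U_0)\gtrsim m(b_i^++\tau_k+d^+).\tag{16}$$

We also have

$$H(\mathbf U_0|E)\approx mH_j(U_0|X_4).\tag{17}$$

This is trivial if $U_0$ is constant on the sub-block. Otherwise $d\ge0$, which implies

$$r_i\le H_j(U_i|U_0,X_4),\qquad r_1+r_2\le H_j(U_1,U_2|U_0,X_4).$$

Lemma 1(i) then gives $I(F_1,F_2;\mathbf U_0|\mathbf X_4,\mathbf Q,\Gamma)=o(n)$, proving (17).

Add (17) to each of (14)–(16) and sum over the sub-blocks. The rest of the public message has $n(r_0+3\eta)+o(n)$ bits, so it reduces each entropy by at most this amount. Since

$$H(U_0|X_4,Q,J)+\mathbb E[\tau_1+\tau_2]-r_0=\mu,$$

the constraints (6) imply (11) for small $\eta$ and large $n$. Thus $\mathcal R\subseteq\mathcal C$.

*Containment of (5).* Take $J$ constant and $\tau_i=0$. If $\min_i a_i<0$, absorb $U_0$ into $Q$. This makes both $a_i$ zero and leaves $b_i,c_i$ unchanged. If some $b_i<0$, replace $U_i$ by a constant. This makes $b_i=c_i=0$ and does not decrease $b_k$ or $c_k$.

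Neither operation shrinks the box (5). Afterwards $a_i,b_i,d\ge0$, and the box satisfies (6). ∎

### *C. Proofs of Proposition 1 and Theorem 2*

Let $(F,L)$ be drawn from $X_3^n$, and put $Q_t=(F,X_i^{t-1},X_{l,t+1}^n)$. The Csiszár–Körner identity [2], [4] gives

$$H(L|X_l^n,F)-H(L|X_i^n,F)=\sum_t[I(L;X_{i,t}|Q_t)-I(L;X_{l,t}|Q_t)].$$

Each summand is at most $C_{il}$, because $(L,Q_t)-X_{3,t}-(X_{i,t},X_{l,t})$ is a Markov chain. Apply Lemma 2, first with $L=(L_0,L_i)$ and $l=4$, and then with $L=L_i$ and $l=k$. This proves Proposition 1.

Now suppose (7) holds. Let $J$ be independent of the source and take the values $14,24,12,21$ with probabilities equal to the respective terms of (7). With the remaining probability, make all auxiliaries constant.

On $J=il$, let $U_0,U_k$ be constant and let $(Q,U_i)$ attain $C_{il}$. Then $b_i=C_{i4}$ on $J=i4$, and $c_i=C_{ik}$ on $J=ik$. If $J=i4$ has positive probability, set $\tau_i=C_{i4}R_0/(R_0+R_i)$ there. Set all other transfer rates to zero. It follows that

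$$\mu=R_0,\qquad\mathbb E[b_i^+-\tau_i]\ge R_i,\qquad\mathbb E[(c_i-\tau_i)^+]\ge R_i,$$

so (6) holds.

For a triple in $\mathcal C$, each term of (7) is at most one by Proposition 1. On a coordinate axis, at most two terms are nonzero. This gives the factors $\frac14$ and $\frac12$. ∎

### *D. Proof of Theorem 3*

*Achievability.* Take $J=\Theta$ and $Q$ constant. In a state where Terminal $i$ leads, set $U_i=X_3$, make $U_k$ constant, and set $\tau_k=0$. Choose the remaining parameters as follows. All quantities in this paragraph are conditioned on the state.

| Chain | $U_0$ | $\tau_i$ |
|---|---|---|
| $X_3-X_i-X_k-X_4$ | $U$ | $0$ |
| $X_3-X_i-X_4-X_k$ | constant | $I(U;X_i\mid X_4)$ |
| $X_3-X_4-X_i-X_k$ | constant | $0$ |

In the first row $d=0$, so the hypothesis of Theorem 1 holds. In every row, the Markov chain gives $b_k=c_k=d^+=0$ and

$$\begin{aligned}
a_s+\tau_s&=I(U;X_s|X_4),\qquad s=1,2,\\
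b_i^+-\tau_i&=I(X_3;X_i|U,X_4),\\
c_i-\tau_i&=I(X_3;X_i|X_k)-I(U;X_i|X_k,X_4).
\end{aligned}$$

Averaging over the state shows that (8) implies (6).

*Converse.* In each state where Terminal 4 comes first, replace $X_4$ by the next observation in the chain. This degrades Terminal 4, so (11) remains valid. It leaves (8) unchanged, because in those states all terms conditioned on $X_4$ vanish both before and after the replacement. We may therefore assume $X_3-(X_1,X_2)-X_4$.

Put $Z_i=X_i$ when Terminal $i$ does not lead, and $Z_i=\Theta$ otherwise. Then $X_i$ is equivalent to $(Y_i,Z_i)$. Take variables satisfying (9)–(11), and put $W_i=(F,L_0,L_i)$. Write $\tilde I,\tilde H$ for quantities conditioned on $X_4^n$, which determines $\Theta^n$. We use two facts.

- **(a)** Given $X_4^n$, the sequences $Y_1^n$ and $Y_2^n$ are independent, since they are nontrivial at disjoint positions.
- **(b)** Given $(Y_{i,t},X_{4,t})$, the variable $Z_{k,t}$ is independent of the tuple formed by $X_3^n,W_1,W_2,Y_{k,t}$ and all other source letters. This follows from degradedness.

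When Terminal $i$ leads at position $t$, define

$$U_t=(W_k,\,Y_k^n,\,Y_i^{t-1},\,X_4^{t-1},\,X_{4,t+1}^n).$$

Here $Y_{k,t}=\Theta_t$, so $U_t-X_{3,t}-(X_{1,t},X_{2,t},X_{4,t})$ is a Markov chain. Let $U$ consist of an independent uniform position and the corresponding $U_t$. Put $\sigma_i=I(X_3;Y_i|U,X_4)$.

The chain rule and the independence of the source letters give

$$\sum_tI(U_t;Y_{i,t}|X_{4,t})=\tilde I(W_k;Y_i^n|Y_k^n).\tag{18}$$

Subtracting this from $nI(X_3;Y_i|X_4)=\tilde I(X_3^n;Y_i^n|Y_k^n)$ yields

$$n\sigma_i=\tilde I(X_3^n;Y_i^n|W_k,Y_k^n).\tag{19}$$

The variable $Z_{1,t}$ is nontrivial only when Terminal 2 leads. By (b), replacing $Y_2^{t-1}$ in $U_t$ by $Z_1^{t-1}$ cannot increase the information about it. Hence

$$\sum_tI(U_t;Z_{1,t}|X_{4,t})\ge\tilde I(W_1;Z_1^n|Y_1^n).$$

In every state one of $Y_1,Z_1$ is trivial. Adding (18), we therefore obtain

$$nI(U;X_1|X_4)\ge\alpha+\beta,\quad\text{where }\alpha=\tilde I(W_2;Y_1^n|Y_2^n),\ \ \beta=\tilde I(W_1;Z_1^n|Y_1^n).\tag{20}$$

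Now split the entropy in (11):

$$\tilde H(L_0,L_{\mathcal D}|F)=\tilde I(L_0,L_{\mathcal D};Y_1^n|F)+\tilde H(L_0,L_{\mathcal D}|F,Y_1^n).\tag{21}$$

If $1\notin\mathcal D$, the first term is at most $\tilde I(W_2,Y_2^n;Y_1^n)$, which equals $\alpha$ by (a). If $1\in\mathcal D$, it is at most $\tilde I(X_3^n,Y_2^n;Y_1^n)=\alpha+n\sigma_1$.

If $2\notin\mathcal D$, then (9) bounds the second term of (21) by

$$\tilde H(L_0,L_1|F,Y_1^n)\le\tilde I(L_0,L_1;Z_1^n|F,Y_1^n)+n\delta\le\beta+n\delta.$$

If $2\in\mathcal D$, we must add to this

$$\tilde H(L_2|W_1,Y_1^n)\le\tilde I(L_2;Y_2^n|W_1,Y_1^n)+\tilde H(L_2|F,Y_1^n,Y_2^n)\le n\sigma_2+n\delta.$$

The mutual information here is bounded by (19). In the last entropy, (b) allows us to add $Z_2^n$ to the conditioning, and then (9) applies.

Combining these estimates with (11) and (20) gives

$$R_0+R_{\mathcal D}\le I(U;X_1|X_4)+\sum_{i\in\mathcal D}\sigma_i+3\delta.$$

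The definition of $U$ is symmetric in Terminals 1 and 2, so the same bound holds with $I(U;X_2|X_4)$.

For the private rates, (10) and two applications of (9) give

$$\begin{aligned}
n(R_i-3\delta)&\le I(L_i;X_i^n|X_k^n,W_k)\le I(X_3^n;X_i^n|X_k^n,W_k)\\
&=nI(X_3;X_i|X_k)-I(W_k;X_i^n|X_k^n).
\end{aligned}$$

Let the superscript $\setminus t$ denote all positions except $t$. Since $X_3-(X_1,X_2)-X_4$,

$$\begin{aligned}
I(W_k;X_i^n|X_k^n)&=I(W_k;X_i^n,X_4^n|X_k^n)\ge I(W_k;X_i^n|X_k^n,X_4^n)\\
&=\sum_tI(W_k,X_i^{t-1},X_k^{\setminus t},X_4^{\setminus t};X_{i,t}|X_{k,t},X_{4,t})\\
&\ge\sum_tI(U_t;X_{i,t}|X_{k,t},X_{4,t})=nI(U;X_i|X_k,X_4).
\end{aligned}$$

To justify the last inequality, consider the state at position $t$. If Terminal $i$ leads, $U_t$ is a function of $\Theta_t$ and the tuple in the preceding line. If Terminal $k$ leads, the term with $U_t$ is zero.

Thus (8) holds within $3\delta$. It depends on $U$ only through the six entropies $H(X_i|U,X_4)$, $H(X_i|U,X_k,X_4)$ and $H(Y_i|U,X_4)$. The support lemma preserves these and $p(x_3)$ with $|\mathcal U|\le|\mathcal X_3|+5$. Letting $\delta\to0$ along a convergent sequence of conditional laws completes the proof. ∎

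### *E. Proofs of Corollaries 2 and 3*

For Corollary 2, fix $\eta>0$. From $n$ samples of the first source, the terminals can simulate $\lfloor(1-\eta)mn\rfloor$ samples of the second. Terminal 3 draws and publishes the indices, and everyone takes the next unused sample of the indicated component. Conversely, sorting $mn$ samples of the second source by index produces $\lfloor(1-\eta)n\rfloor$ samples of the first.

In both directions, failure is determined by the public indices and has vanishing probability. Given the indices, the unused samples are independent of those used. For keys of $O(n)$ bits, the entropies in Lemma 2 are therefore preserved up to $o(n)$. Letting $\eta\to0$ proves the corollary.

For Corollary 3, any $(V,W)$ drawn from $X_3$ satisfies

$$I(V;X_l|W)=I(V;\Theta|W)+\tfrac12\sum_\theta p_l(\theta)\,I(V;B|W,\Theta=\theta).$$

The first source has $2p_1=p_2+p_4$ in both states. Hence $b_1+c_1\le0$, and (5) forces $R_1=0$. The second has $p_1+p_2=2p_4$. Hence $a_1+a_2=0$, and (5) forces $R_0=0$.

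Both sources are conditionally degraded. Put $u_\theta=I(U;B|\Theta=\theta)$; these two numbers range freely over $[0,1]$. For the first source, (8) reduces to

$$R_0+R_1\le u_0/4,\qquad R_2\le(1-u_0)/4,$$

and the union over $u_0$ is the stated simplex. For the second, (8) reads

$$R_i\le\tfrac12-\tfrac14u_{i-1},\qquad R_0+R_{\mathcal D}\le\tfrac14\min\{u_0,u_1\}+\tfrac14\sum_{i\in\mathcal D}(1-u_{i-1}).$$

These imply $R_0+R_i\le\frac14$ for $i=1,2$. The choice $u_0=u_1=4R_0$ attains every such triple. ∎

### *F. Proof of Theorem 4*

*Achievability.* Fix a stationary law and write $U=(U_0,U_1,U_2)$. Draw initial memories from their joint law, and apply the updates in (S1) to $m$ successive source letters. By (S2) and induction, every step has the given law. Terminal 3 can generate $(Q^m,U^m)$ from $X_3^m$ and its own randomness. The memories $A_l$ serve only in the analysis.

Fix $l$. Let $S^{(t)}$ and $A^{(t)}$ be the memories of Terminals 3 and $l$ before step $t$, and let $U^{(t)}$ be the value of $U$ at that step. Put $O_t=(X_{l,t},Q_t)$ and $P_t=(A^{(1)},O^{t-1},U^{t-1})$. Note that $P_t$ determines $A^{(t)}$.

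We claim that $P_t-A^{(t)}-S^{(t)}$ is a Markov chain. This is clear for $t=1$. Suppose it holds at $t$. The triple $(O_t,U^{(t)},S^{(t+1)})$ is generated from $S^{(t)}$, a fresh source letter and fresh randomness. Its law given $P_t$ therefore depends only on $A^{(t)}$. By (S3), the law of $S^{(t+1)}$ given $P_{t+1}$ then depends only on $A^{(t+1)}$. This proves the claim.

It follows that $(A^{(1)},O^m,U^m)$ has the law

$$p(a^{(1)})\prod_{t=1}^mp(o_t|a^{(t)})\,p(u^{(t)}|a^{(t)},o_t),$$

where $a^{(t)}$ is a function of $(a^{(1)},o^{t-1})$. Given $(A^{(1)},O^m)$, the variables $U^{(t)}$ are thus independent, with laws $p(\cdot\,|a^{(t)},o_t)$. Removing $A^{(1)}$ from the conditioning changes an entropy by at most $H(A_l)$. So for every $\mathcal A\subseteq\{0,1,2\}$,

$$H(U_{\mathcal A}^m|X_l^m,Q^m)=mH(U_{\mathcal A}|X_l,A_l,Q)+O(1).\tag{22}$$

For constant $J$, the quantities in (5) are

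$$\begin{aligned}
a_i&=H(U_0|X_4,Q)-H(U_0|X_i,Q),\\
b_i&=H(U_i|U_0,U_k,X_4,Q)-H(U_i|U_0,X_i,Q),\\
c_i&=H(U_i|U_0,U_k,X_k,Q)-H(U_i|U_0,X_i,Q).
\end{aligned}\tag{23}$$

Each is a signed sum of entropies of the form in (22). Apply Theorem 1 to the $m$-letter source with auxiliaries $(Q^m,U^m)$. Its box (5), divided by $m$, lies in $\mathcal C$. By (22), this box converges to the box of the stationary law, and $\mathcal C$ is closed.

*Converse.* Take a scheme satisfying Definition 1, and let $T$ be independent and uniform on $\{1,\dots,N\}$. Use the source letter at position $T$, and set

$$S=(T,X_3^{T-1}),\qquad A_l=(T,X_l^{T-1}).$$

If $T<N$, let $Q,U_0,U_1,U_2$ be a blank symbol, and put $S'=(T+1,X_3^T)$ and $A_l'=(T+1,X_l^T)$. If $T=N$, put $Q=F$ and $U_s=K_s$, and reset every memory to $(1,\emptyset)$.

Condition (S1) holds by construction. Condition (S2) holds because the position advances cyclically and the source is i.i.d. For (S3), there are two cases. If $A_l'\ne(1,\emptyset)$, then $A_l'$ determines $(U,Q,X_l,A_l)$. If $A_l'=(1,\emptyset)$, then it determines $S'$.

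For this law,

$$H(U_{\mathcal A}|X_l,A_l,Q)=\tfrac1NH(K_{\mathcal A}|X_l^N,F).$$

Fano's inequality makes each subtracted term in (23) $O(\varepsilon)$. The first term of $a_i$ is at least $R_0-2\varepsilon$ by (2) and (3). The first term of $c_i$ is at least $R_i-O(\varepsilon)$ by (12). The same holds for $b_i$, since (2) gives

$$H(K_i|K_0,K_k,X_4^N,F)\ge H(K_i|K_0,K_k)-N\varepsilon.$$

Letting $\varepsilon\to0$ places the triple in the closure of the union of the boxes. ∎

## V. CONCLUSION

We have enlarged the inner bound of [8] and shown that the earlier bound can miss a key of positive capacity. The new bound is within a factor of four of the capacity region for every finite source, and it is exact for conditionally degraded sources. Stationary auxiliaries with unrestricted finite alphabets describe the capacity region of every source.

We have not determined whether $\mathcal R=\mathcal C$ in general, or whether the factor four can be reduced. Another open direction is to extend Theorem 3 from degraded to less noisy orderings.
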